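# On the Cost of Simulating the SDEs for Adaptive Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) are a standard model of RMSprop and Adam, but their coefficients are accessible only through stochastic gradients. The SVAG simulation of Malladi et al. (2022) reaches weak error $\delta$ with $O(1/\delta)$ stochastic gradients. This paper shows that no algorithm that outputs the second-moment state can improve on that rate. Nevertheless, the parameters driven by this state can be sampled to total variation error $\delta$ from $\mathrm{polylog}(1/\delta)$ stochastic gradients, provided the noise is light-tailed and nondegenerate. The guarantee covers the joint law of a sequence of checkpoints, needs only Lipschitz coefficients, and has cost polynomial in the dimension. If the noise has only $\alpha>2$ moments, the optimal cost is $\delta^{-2/(\alpha-2)}$ up to logarithmic factors.

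## 1 Introduction

An SDE describes a stochastic optimizer through two functions: the full gradient $\nabla f$ and the covariance $\Sigma$ of the gradient noise. Malladi et al. (2022) derived such SDEs for RMSprop and Adam and obtained the square root scaling rule from them. To test whether an SDE describes a training run, one has to sample from it, and neither $\nabla f$ nor $\Sigma$ can be computed at scale. They therefore adapted SVAG (Li et al., 2021), which reruns the optimizer with smaller steps and amplified noise. With $N$ stochastic gradients, it matches the expectations of smooth test functions up to $O(1/N)$.

For adaptive algorithms there is reason to suspect that nothing better is possible. The second-moment state $u$, which sets the preconditioner, has no Brownian term. An estimate of $u$ from samples therefore has a variance that the SDE lacks. Moreover, $u$ multiplies the noise in the updates, so an error in $u$ changes a quadratic variation and cannot be repaired by a Girsanov reweighting.

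Yet the quantities of interest, such as loss and test accuracy, depend on the parameters alone. *Can the parameters be simulated more accurately than the preconditioner that drives them?* They can, by an exponential margin. Our contributions are as follows.

1. Every simulator of the full state has weak error $\Omega(1/N)$, even in one dimension with bounded, nondegenerate noise (Theorem 4.2). SVAG is thus rate-optimal for the task it was designed for.
2. For light-tailed, nondegenerate noise, we sample the parameters of both SDEs to total variation error $\delta$ with $\mathrm{polylog}(1/\delta)$ stochastic gradients (Theorem 5.1). The simulator never holds the value of $u$. Its guarantee includes discontinuous statistics such as test accuracy.
3. With $\alpha>2$ moments, the cost is $\delta^{-2/(\alpha-2)}$ up to logarithms, and this exponent is optimal. We also show that a logarithm is necessary for light tails and that nondegeneracy cannot be dropped (Theorem 6.1).

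## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the largest absolute entry, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

### 2.1 Noisy Gradient Oracle and the Adaptive SDEs

**Definition 2.1 (Oracle).** A query at $\theta\in\mathbb R^d$ returns $g=\nabla f(\theta)+z$, where $z$ is drawn afresh from a distribution $\mathcal Z(\theta)$ with mean zero and covariance $\Sigma(\theta)$.

**Definition 2.2 (Adaptive SDEs; Malladi et al., 2022).** For $t\in[0,T]$, let
$$du_t=c_2(\operatorname{diag}\Sigma(\theta_t)-u_t)\,dt,$$
and let $Q_t$ be the diagonal matrix with entries $q(t,u_{t,i})$. The *RMSprop SDE* is
$$d\theta_t=-Q_t\big(\nabla f(\theta_t)\,dt+\sigma_0\Sigma^{1/2}(\theta_t)\,dW_t\big),\qquad q(t,u)=\frac1{\sigma_0\sqrt u+\epsilon_0}.$$
The *Adam SDE* is
$$d\theta_t=-Q_tm_t\,dt,\qquad dm_t=c_1(\nabla f(\theta_t)-m_t)\,dt+\sigma_0c_1\Sigma^{1/2}(\theta_t)\,dW_t,$$
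$$q(t,u)=\frac{\sqrt{\gamma_2(t)}/\gamma_1(t)}{\sigma_0\sqrt u+\epsilon_0\sqrt{\gamma_2(t)}},\qquad \gamma_i(t)=1-e^{-c_i(t_0+t)}.$$

As in that work, Adam starts from a given state at a time $t_0>0$, which we have shifted to zero. Their oracle also has a noise scale $\sigma$. We set it to one, which amounts to replacing $(\Sigma,u,\sigma_0)$ by $(\sigma^2\Sigma,\sigma^2u,\sigma_0/\sigma)$.

### 2.2 Quality of Simulation and Assumptions

An *$N$-query simulator* knows the hyperparameters, the initial state, and the bound $K$ below. It makes at most $N$ adaptive queries and may use internal randomness. Its *weak error* for a test function is the difference between the expectations under its output and under the SDE. SVAG with time step $\tau$ uses $2T/\tau$ queries and has weak error $O(\tau)$ for smooth coefficients and test functions (Malladi et al., 2022, Theorem 6.3).

**Definition 2.3 (Regular Instance).** For an integer $K\ge4$, an instance is *$K$-regular* if:

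- $d,\epsilon_0,|m_0|\in[0,K]$, and $T,t_0,\sigma_0,c_1,c_2$ and the entries of $u_0$ lie in $[1/K,K]$;
- $\nabla f$ and $\Sigma$ are $K$-Lipschitz, and $|\nabla f|\le K$;
- $K^{-1}I\preceq\Sigma(\theta)\preceq KI$ for all $\theta$.

**Definition 2.4 (Tail Conditions).** The noise has *$\alpha$ moments* if $(\mathbb E|z|^\alpha)^{1/\alpha}\le K$ for all $\theta$. It has *light tails* if $(\mathbb E|z|^p)^{1/p}\le Kp$ for all $\theta$ and all $p\ge1$.

No condition on skewness is imposed. The lower bound on $\Sigma$ does not make either SDE elliptic: $u$ has no Brownian term, and in Adam neither does $\theta$.

## 3 Related Work

**Simulating the SDEs of optimizers.** Li et al. (2019) developed the weak approximation framework for SGD. Its SDE and the adaptive ones have been simulated by SVAG and by Euler–Maruyama (Compagnoni et al., 2025). To our knowledge, the rate of SVAG is the best published guarantee for the adaptive SDEs in the oracle model, and no lower bound was known.

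**Exact simulation.** Beskos and Roberts (2005) sample exactly from diffusions that reduce to additive noise. Blanchet and Zhang (2020) treat uniformly elliptic diffusions with infinite expected running time, and Blanchet et al. (2026) treat such diffusions at finite expected cost. These works take the coefficients as known. Our SDEs are not elliptic, and their coefficients are unknown.

**High-accuracy sampling.** The closest work is Chen et al. (2026), who sample log-concave distributions from $\mathrm{polylog}(1/\delta)$ light-tailed stochastic gradients. They also prove a lower bound of $\delta^{-1/(\alpha-1)}$ under $\alpha$ moments. We follow them in using rejection sampling with estimated acceptance probabilities, an idea that goes back to Bernoulli factories (Nacu and Peres, 2005), and Theorem 6.1(2) is an analogue of their lower bound. Their target does not depend on the noise distribution. Ours depends on its covariance along the whole past trajectory.

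**Parametrix expansions.** We use a discrete parametrix (Konakov and Mammen, 2000), randomized in the spirit of Bally and Kohatsu-Higa (2015). The preprint arXiv:2612.31494 combines a parametrix with rejection sampling on short windows for score-based diffusion models. Our smoothing step follows Fournier and Printems (2010) and Debussche and Romito (2014). The main new ingredient is a way to carry a state that the simulator cannot know from one window to the next.

## 4 The Cost of Simulating the Preconditioner

### 4.1 Warm-Up: Flat Loss

Take $d=1$, $f=0$, $\Sigma\equiv s\in[1,2]$, $\theta_0=m_0=0$ and $u_0=1$. Then
$$u_t=e^{-c_2t}+(1-e^{-c_2t})s$$
is deterministic, and $\theta_T\sim\mathcal N(0,\mathsf V(s))$. With $k_s(t)=\sqrt s\,q(t,u_t)$, the variances for RMSprop and Adam are, respectively,
$$\mathsf V(s)=\sigma_0^2\int_0^Tk_s(t)^2\,dt,\qquad \mathsf V(s)=\sigma_0^2\int_0^T\Big(\int_r^Tc_1e^{-c_1(t-r)}k_s(t)\,dt\Big)^2dr.$$
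Since $\partial_s(u_t/s)<0$, we have $\partial_sk_s>0$, and so $\mathsf V'>0$ in both cases.

The two coordinates pose different problems. To output $u_T$, a simulator must estimate $s$. To output $\theta_T$ by rejection sampling, it needs only a bounded, nonnegative and nearly unbiased estimate of a density ratio. That ratio is analytic in $s$, so the bias can be exponentially small while $s$ is known only roughly.

### 4.2 SVAG Is Optimal for the Full State

Let $\mathcal Z_s$ put mass $s/8$ on each of $\pm2$ and the remaining mass on $0$. Its variance is $s$. The following is Le Cam's two-point argument.

**Lemma 4.1.** Let $F:[1,2]\to\mathbb R$ satisfy $0<c'\le F'\le C'$. There is $c=c(c',C')>0$ such that every real $\hat Y$ computed from $N\ge1$ samples of $\mathcal Z_s$ and independent randomness satisfies
$$\big|\mathbb E_se^{i\hat Y}-e^{iF(s)}\big|\ge c/N$$
on a set of $s$ of measure at least $1/4$.

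*Proof.* Call the left side $\mathrm{err}(s)$. Expanding the square gives $\mathbb E_s|e^{i\hat Y}-e^{iF(s)}|^2\le2\,\mathrm{err}(s)$.

Let $\Delta=\min(1/2,1/C')/\sqrt N$ and $s\le2-\Delta$. We have $\mathrm{KL}(\mathcal Z_{s+\Delta}\|\mathcal Z_s)\le\chi^2(\mathcal Z_{s+\Delta}\|\mathcal Z_s)\le\Delta^2/3$. By Pinsker's inequality, the two laws of $\hat Y$ share mass at least $1/2$. Integrating over the shared part gives
$$2\,\mathrm{err}(s)+2\,\mathrm{err}(s+\Delta)\ge\tfrac14\big|e^{iF(s)}-e^{iF(s+\Delta)}\big|^2\ge(c'\Delta)^2/16.$$
So one of $s$ and $s+\Delta$ has error at least $c/N$. The set of such points has measure at least $(1-\Delta)/2\ge1/4$. ∎

**Theorem 4.2 (Cost of the Full State).** For either SDE, every $N$-query simulator of $(\theta_T,u_T)$ has weak error at least $c/N$ for the test function $e^{iu}$ on a flat instance with noise $\mathcal Z_s$. Here $c>0$ depends only on the hyperparameters. For any sequence of simulators indexed by $N$, a single $s$ has this error for infinitely many $N$.

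*Proof.* Apply Lemma 4.1 with $F(s)=u_T$. For the last claim, the limit superior of subsets of $[1,2]$ of measure at least $1/4$ is nonempty. ∎

## 5 Simulating the Parameters with a Hidden Preconditioner

The gap between the two coordinates in the warm-up persists for general losses, where $u_t$ is a random functional of the trajectory.

**Theorem 5.1 (High-Accuracy Simulation).** For either SDE and every $\delta\in(0,1)$, there is a simulator whose output is within total variation distance $\delta$ of
$$(\theta_{T/K},\theta_{2T/K},\dots,\theta_T)$$
on every $K$-regular instance with the stated tails. It uses at most

1. $(K\log(e/\delta))^{C}$ queries if the noise has light tails;
2. $(K\log(e/\delta))^{C_\alpha}\,\delta^{-2/(\alpha-2)}$ queries if the noise has $\alpha>2$ moments.

The constant $C$ is absolute, and $C_\alpha$ depends only on $\alpha$.

The theorem applies to every bounded measurable function of the checkpoints, for example the test accuracy of the checkpoint chosen by early stopping.

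**Remark 5.2.** The bound on $|\nabla f|$ serves only to keep the cost polynomial in $K$. Suppose instead that $|\nabla f(\theta_0)|\le K$. By Gronwall's inequality and the exponential martingale inequality, the path stays within $C_K\sqrt{\log(e/\delta)}$ of $\theta_0$ with probability $1-\delta$. Projecting all queries onto this ball bounds the mean of the oracle. The proof never uses that this mean is a gradient, so the dependence on $\delta$ is unchanged up to logarithms.

*Proof Sketch.* The full proof is in Appendices A and B. Divide time into blocks of length $h$. Over one block, $u$ changes to $e^{-c_2h}u+Y$, where $Y$ is an integral along the path.

The simulator keeps a stock of *copies* of $u$. Jointly with the trajectory, they are distributed as the true $u$ plus independent Gaussian errors. A copy is discarded once it has influenced the trajectory, so the errors of the remaining copies stay independent of the trajectory. To update the stock, we sample the end of the block together with many noisy *reports* of $Y$. We never sample $Y$ itself.

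The noise in the reports must hide the part of $Y$ that the simulator cannot predict. It must also stay small when accumulated over all blocks. Both are possible because $Y$ is predictable to accuracy $o(h)$.

Within a block, we expand an Euler chain with exponentially many steps around a Gaussian chain. The step at distance $k$ from the end contributes a term of order $1/k$, so the number of steps enters only through its logarithm. An update of $u$ moves a point mass and is not small in total variation, but Cauchy's formula turns it into a small complex weight. The total weight is close to one and holomorphic in all unknown quantities, so it can be debiased and used as an acceptance probability. ∎

## 6 Lower Bounds for the Parameters

**Theorem 6.1.** Fix $K$, hyperparameters as in Definition 2.3, and either SDE. Suppose an $N$-query simulator, $N\ge1$, samples $\theta_T$ to total variation error $\delta$. The following hold for all sufficiently small $\delta$, with $c>0$ independent of $\delta$ and $\lambda$.

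1. If it does so on all $K$-regular instances with light tails, then $N\ge c\log(1/\delta)$.
2. If it does so on all $K$-regular instances with $\alpha>2$ moments, then $N\ge c\,\delta^{-2/(\alpha-2)}$.
3. If it does so on all light-tailed instances that are $K$-regular with $\Sigma\succeq K^{-1}I$ replaced by $\Sigma\succeq\lambda I$, where $\lambda\in[0,1]$, then $N\ge c/(\delta+\lambda)$.

Parts 2 and 3 hold even if only weak error $\delta$ is required, for one fixed bounded smooth test function.

*Proof.* (1) Use the flat instances with noise $\mathcal Z_1$ and $\mathcal Z_2$. Since $\mathcal Z_2\le2\mathcal Z_1$ pointwise, the output laws satisfy $\hat P_2\le2^N\hat P_1$. Let $E=\{\theta^2>2\mathsf V(1)\log(1/\delta)\}$. Its probability under the SDE is at most $\delta$ for $s=1$, and is $\delta^{\mathsf V(1)/\mathsf V(2)+o(1)}$ for $s=2$. Hence
$$2^N\cdot2\delta\ge\delta^{\mathsf V(1)/\mathsf V(2)+o(1)}-\delta.$$
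The claim follows from $\mathsf V(1)<\mathsf V(2)$.

(2) Use two flat instances. In the first, $z$ is a random sign. In the second, this sign is multiplied by $p^{-1/\alpha}$ with probability $p$. Both have $\mathbb E|z|^\alpha\le2$, and their variances differ by $p^{1-2/\alpha}-p$.

For small $p$, the two values of $\mathbb E\cos\theta_T=e^{-\mathsf V(s)/2}$ therefore differ by at least $c_0p^{1-2/\alpha}$. Choose $p$ so that this bound equals $4\delta$. Under weak error $\delta$, the two simulated expectations differ by at least $2\delta$. The two runs can be coupled to agree with probability $1-Np$, so they differ by at most $2Np$. Thus $N\ge\delta/p=c\,\delta^{-2/(\alpha-2)}$.

(3) Take $d=2$, $f(\theta)=\theta^{(1)}-\theta^{(2)}$, $\theta_0=m_0=0$ and $u_0=(1,1)$. Let the noise be $z_s(1,1)\pm\sqrt\lambda\,(1,-1)$, with $z_s\sim\mathcal Z_s$ and an independent sign. The eigenvalues of $\Sigma$ are $2s$ and $2\lambda$. Both entries of $u_t$ equal $\tilde u_t=e^{-c_2t}+(1-e^{-c_2t})(s+\lambda)$.

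Then $f(\theta_T)$ is Gaussian with variance $O(\lambda)$ and mean
$$F(s)=-2\int_0^T\psi(t)\,q(t,\tilde u_t)\,dt,$$
where $\psi=1$ for RMSprop and $\psi(t)=1-e^{-c_1t}$ for Adam. Since $\partial_uq<0$, the derivative $F'$ lies between positive constants, uniformly in $\lambda$. By Lemma 4.1, the weak error for $e^{if(\theta)}$ is at least $c/N-O(\lambda)$ for some $s$.

In parts 2 and 3, total variation error $\delta$ implies weak error at most $2\delta$, which changes only $c$. ∎

## 7 Conclusion

The full state of the RMSprop and Adam SDEs cannot be simulated at a better rate than SVAG achieves. Their parameters can be simulated exponentially faster when the noise is light-tailed and nondegenerate, and at the sharp cost $\delta^{-2/(\alpha-2)}$, up to logarithms, under $\alpha$ moments.

These are complexity results, and we report no experiments. The exponent $C$ in Theorem 5.1 is large, so the simulator is not yet a practical replacement for SVAG. The optimal power of $\log(1/\delta)$ remains open. For singular covariances, which arise when parameters outnumber training examples, Theorem 6.1(3) shows that the rate of SVAG cannot be improved in general.

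## A Simulation Theorem for SDEs with a Hidden State

This appendix proves a general theorem, which Appendix B applies to RMSprop and Adam.

Regard $a(\theta)=(\nabla f(\theta),\Sigma(\theta))$ as a vector of $d+d(d+1)/2$ numbers, and let $S(a)$ be the diagonal of its matrix part. A *batch estimate* of $a(\theta)$ is the average of
$$\big(\tfrac12(g+g'),\ \tfrac12(g-g')(g-g')^\top\big)$$
over $N_0$ independent pairs of queries at $\theta$. It is unbiased.

The visible state $X$ has one of two forms. In the *first-order* case, $X=\theta$, $J=0$ and $B=I$. In the *second-order* case, $X=(\theta,w)$, $J(\theta,w)=(w,0)$ and $Bv=(0,v)$. Statements about $w$ are void in the first-order case. Consider
$$
\begin{aligned}
dX_t&=JX_t\,dt+B\big(b(t,X_t,u_t,a(\theta_t))\,dt+A(t,u_t,a(\theta_t))^{1/2}\,dW_t\big),\\
du_t&=c\,\big(S(a(\theta_t))-u_t\big)\,dt,
\end{aligned}\tag{1}
$$
with $c>0$ and known functions $b$ and $A$. We impose three conditions in terms of an integer $\Lambda$.

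1. We have $d,c,T,1/T,|w_0|\le\Lambda$. The map $a$ is $\Lambda$-Lipschitz with values in a set $\mathcal A$. A convex set $\mathcal U$ contains $u_0$ and $S(\mathcal A)$. All points of $\mathcal U$ and $\mathcal A$ have norm at most $\Lambda$.
2. On the complex $1/\Lambda$-neighborhood of $\mathcal U\times\mathcal A$, the functions $b$ and $A$ are holomorphic in $(u,a)$ and real for real arguments. There they are bounded by $\Lambda$ and $\Lambda$-Lipschitz in all arguments.
3. The matrix $A$ is symmetric, and $A\succeq I/\Lambda$ on $\mathcal U\times\mathcal A$.

**Theorem A.1.** There are absolute constants $C_1,C$ with the following property. Let $\Lambda\ge C$, and let $1/\rho$ be an integer in $[\Lambda^{C_1},2\Lambda^{C_1}]$. Put $M=\rho^{-10}$ and $h=T/M$. Suppose that at every $\theta$, each coordinate $\bar Z$ of the error of a batch estimate satisfies
$$\mathbb E\big[|\bar Z|;\ |\bar Z|>\rho^4\big]\le\eta_*.$$
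Then $\Lambda^C$ batch estimates suffice to sample $(X_h,X_{2h},\dots,X_T)$ to total variation error $\Lambda^C(e^{-\Lambda}+\eta_*)$.

**Conventions.** We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute $C$ that does *not* depend on $C_1$. We choose $C_1$ so that each of the finitely many bounds of the form $\lesssim\rho$ below is at most $\Lambda^{-10}$, and then take $\Lambda$ large. A quantity is *negligible* if it is at most $\Lambda^C(e^{-\Lambda}+\eta_*)$, where now $C$ may depend on $C_1$. Multiplication by a fixed power of $\Lambda$ or $1/\rho$ preserves negligibility. Set
$$R=3\Lambda,\qquad D=M(R^2+1),\qquad\text{so that}\quad h\lesssim\rho^{10},\quad D\lesssim\rho^{-10}.$$

### A.1 Proof for Theorem A.1

Consider a block that starts at time $t$ in state $(x,u)$. Then
$$u_{t+h}=e^{-ch}u+Y,\qquad Y=\int_0^hc\,e^{-c(h-r)}S(a(\theta_{t+r}))\,dr.$$
Define the *reports* $V_l=Y+\rho^7\chi_l$ for $l=1,\dots,D$, with independent $\chi_l\sim\mathcal N(0,I_d)$. Let $\mu$ be the law of $(X_{t+h},V_1,\dots,V_D)$.

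**Lemma A.2 (One Block).** There is a procedure that receives $t$, $x$, and $R^2+1$ independent samples of $\mathcal N(u,vI)$ with $0\le v\le\rho^4$, and uses at most $R^3+1$ batch estimates. Its output is within negligible total variation distance of $\mu$, uniformly over $u\in\mathcal U$ and $|w|\le\Lambda^3$.

*Proof for Theorem A.1.* The simulator starts with $D$ copies $U_l=u_0$. In each block it feeds the next $R^2+1$ copies to Lemma A.2 and discards them. It records the returned endpoint and updates each remaining copy by $U_l\leftarrow e^{-ch}U_l+V_l$.

Compare this with an ideal process, which runs (1) exactly and updates the copies with exact reports. After $k$ blocks its copies are $U_l=u_{kh}+e_{k,l}$. The errors $e_{k,l}$ are independent of the path and i.i.d. over $l$. Their law is $\mathcal N(0,v_kI)$ with $v_k\le M\rho^{14}=\rho^4$.

Let $\mathcal S_k$ consist of $X_0,X_h,\dots,X_{kh}$ and the copies not yet discarded. Apply one step of the simulator to the ideal $\mathcal S_k$. Condition on the path up to time $kh$ and on the copies that will survive this step. The copies being spent are still independent $\mathcal N(u_{kh},v_kI)$ vectors.

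If $|w_{kh}|\le\Lambda^3$, Lemma A.2 shows that the output is negligibly far from $\mu$. By the Markov property, $\mu$ is the conditional law of the ideal endpoint and reports. In both processes, $\mathcal S_{k+1}$ is the same function of this output and of the conditioned variables.

The event $|w_{kh}|>\Lambda^3$ has probability at most $2de^{-\Lambda}$. Indeed, the drift contributes at most $\Lambda^2$ to $w$, and each coordinate of the martingale part has quadratic variation at most $\Lambda^2$.

Thus one step from the ideal $\mathcal S_k$ lands negligibly far from the ideal $\mathcal S_{k+1}$. Markov kernels do not increase total variation, so the $M$ errors add up to a negligible amount. ∎

The rest of this appendix proves Lemma A.2. We shift the block to $[0,h]$ and write $\theta_0$ for its starting point.

### A.2 Replacing the Block by a Fine Euler Chain

Let $\pi$ be the projection onto the ball of radius $\rho^4$ around $\theta_0$, and put $a^\circ=a\circ\pi$. Set $n=\lceil e^{20\Lambda}\rceil$, $\tau=h/n$ and $\beta=e^{-c\tau}$. Starting from $(x,u)$, define
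$$
\begin{aligned}
x_{j+1}&=e^{J\tau}x_j+\int_0^\tau e^{J(\tau-t)}B\big(b_j\,dt+A_j^{1/2}\,dW_{j\tau+t}\big),\\
u_{j+1}&=\beta u_j+(1-\beta)S(a^\circ(\theta_j)).
\end{aligned}
$$
Here $\theta_j$ is the parameter part of $x_j$, and $b_j,A_j$ are evaluated at $(j\tau,x_j,u_j,a^\circ(\theta_j))$. Let $\mu^n$ be the law of $\big(x_n,(u_n-\beta^nu+\rho^7\chi_l)_{l\le D}\big)$.

For $s>0$, let $H_s$ be the diagonal matrix acting on $(X,V)$ that multiplies $\theta$ by $s^{3/2}$ in the second-order case and all other coordinates by $s^{1/2}$. Let $\varphi_s=\mathcal N(0,H_s^2)$ and $s_*=e^{-6\Lambda}$.

**Lemma A.3.** $\mathrm{TV}(\mu,\mu^n*\varphi_{s_*})$ is negligible.

*Proof. Localization.* By the exponential martingale inequality and $|w|\le\Lambda^3$, we have $\sup_{t\le h}|\theta_t-\theta_0|\lesssim\sqrt h\lesssim\rho^5$ outside an event of probability $2de^{-\Lambda}$. This displacement is less than $\rho^4$. We may therefore replace $\mu$ by the corresponding law $\mu^\circ$ for (1) with $a^\circ$ in place of $a$.

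*Discretization.* By convexity, $u_t$ and $u_j$ stay in $\mathcal U$. There, Conditions (1)–(3) make $b$ and $A^{1/2}$ bounded and Lipschitz in $(t,X,u)$, with constants $\lesssim1$. The usual $L^2$ Gronwall estimate for the Euler scheme shows that the chain and the localized SDE end at mean distance $\lesssim\sqrt\tau$. Its exponential factor is bounded because $h\lesssim\rho^{10}$.

Two translates of $\varphi_s$ by $y$ and $y'$ are at total variation distance at most $|H_s^{-1}(y-y')|$. Hence
$$\mathrm{TV}(\mu^\circ*\varphi_{s_*},\mu^n*\varphi_{s_*})\lesssim\sqrt D\,s_*^{-3/2}\sqrt\tau\le\sqrt D\,e^{-\Lambda}.$$

*Removing the smoothing.* Let $\Xi\sim\mu^\circ$ and $\varepsilon\le\min(h,\rho^{14})$. Define $\Xi_\varepsilon$ with the same noise, but on $[h-\varepsilon,h]$ set $b=0$, freeze $A$, and omit the contribution to $Y$. The resulting mean errors are $\lesssim\varepsilon$ in each coordinate, and $\lesssim\varepsilon^2$ for $\theta$ in the second-order case. So
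$$\mathbb E|H_\varepsilon^{-1}(\Xi-\Xi_\varepsilon)|\lesssim\sqrt{D\varepsilon}.$$

Given the path up to $h-\varepsilon$, the vector $\Xi_\varepsilon$ is Gaussian with covariance at least $H_\varepsilon^2/(20\Lambda)$. This uses $\left(\begin{smallmatrix}1/3&1/2\\1/2&1\end{smallmatrix}\right)\succeq I/20$. The law of $\Xi_\varepsilon$ is thus a convolution with $\mathcal N(0,H_\varepsilon^2/(20\Lambda))$.

Centered one-dimensional Gaussians with variances $v\le v'$ are at distance at most $v'/v-1$. For $s\le\varepsilon$, replacing $\Xi$ by $\Xi_\varepsilon$ and comparing coordinatewise gives
$$\mathrm{TV}(\mu^\circ*\varphi_s,\mu^\circ*\varphi_{s/2})\lesssim D\big((\varepsilon/s)^{3/2}\sqrt\varepsilon+s/\varepsilon\big).$$
For $s\le s_*$ we may take $\varepsilon=s^{5/6}$, and the right side becomes $2Ds^{1/6}$. Sum over $s=2^{-i}s_*$, $i\ge0$. Total variation is lower semicontinuous under weak convergence, so $\mathrm{TV}(\mu^\circ*\varphi_{s_*},\mu^\circ)\lesssim De^{-\Lambda}$. ∎

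### A.3 A Weight Close to One

**Pilot estimates.** Let $\bar u$ be the first copy of $u$, and let $\bar a$ be a batch estimate at $\theta_0$. Outside an event of negligible probability,
$$|\bar u-u|_\infty\le\rho/16,\qquad|\bar a-a(\theta_0)|_\infty\le\rho^4.$$
We condition on such a pilot. On the exceptional event, the procedure may return anything if a formula below is undefined.

Let $\mathbb D_u$ and $\mathbb D_a$ be the open complex polydiscs with centers $\bar u,\bar a$ and radii $\rho,\Lambda^2\rho^4$. Even after being shrunk by a factor of 16, they contain $u$ and all values of $a^\circ$. Put $\bar S=S(\bar a)$ and $\bar A=A(0,\bar u,\bar a)$. Then $\bar A\succeq I/(2\Lambda)$.

**Centering the hidden state.** Write
$$u_j=\beta^j(u+y_j)+(1-\beta^j)\bar S.\tag{2}$$
Then $y_0=0$ and
$$y_{j+1}=y_j+\Delta_j(a^\circ(\theta_j)),\qquad\Delta_j(a)=(1-\beta)\beta^{-j-1}(S(a)-\bar S).$$
With $y_*=2\Lambda^3h\rho^3\lesssim\rho^{13}$, we have $(n/\rho)|\Delta_j|_\infty\le y_*$ on $\mathbb D_a$. In particular, $|y_j|_\infty\le\rho y_*$ along the chain.

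All bounds below hold on the complex domain
$$u\in\mathbb D_u,\qquad a\in\mathbb D_a,\qquad|y|_\infty<(R+2)y_*.\tag{3}$$
On it, formula (2) gives $|u_j-\bar u|\lesssim\rho$. So Condition (2) applies, and $|A_j-\bar A|\lesssim\rho$.

**The reference chain.** Let $P_j$ be the transition operator of $(x_j,y_j)$. Let $\bar P$ be the operator obtained by setting $b=0$ and $A=\bar A$ and keeping $y$ fixed.

Put $\mathsf e(t)=1$ in the first-order case and $\mathsf e(t)=(t,1)^\top$ in the second-order case, so that $e^{Jt}B=\mathsf e(t)\otimes I_d$. Let $\Gamma_t=\int_0^t\mathsf e\,\mathsf e^\top$. Then $k$ reference steps send $x$ to
$$\mathcal R_k(x,\xi)=e^{Jk\tau}x+(\Gamma_{k\tau}\otimes\bar A)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).$$
One step of $P_j$ followed by $k-1$ reference steps has the same form with $\xi\sim\mathcal N(\nu,I+\Psi)$, where
$$
\begin{aligned}
\nu&=\Big(\Gamma_{k\tau}^{-1/2}\int_{(k-1)\tau}^{k\tau}\mathsf e\Big)\otimes\bar A^{-1/2}b_j,\\
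\Psi&=\Big(\Gamma_{k\tau}^{-1/2}\Big(\int_{(k-1)\tau}^{k\tau}\mathsf e\,\mathsf e^\top\Big)\Gamma_{k\tau}^{-1/2}\Big)\otimes\bar A^{-1/2}(A_j-\bar A)\bar A^{-1/2}.
\end{aligned}
$$
For $0\le r\le t$, the number $\mathsf e(r)^\top\Gamma_t^{-1}\mathsf e(r)$ equals $1/t$ or $4/t-12r(t-r)/t^3$, so it is at most $4/t$. Therefore, for $1\le k\le n$,
$$|\Psi|\lesssim\rho/k,\qquad|\nu|\lesssim\sqrt{\tau/k}\le\sqrt h/k\lesssim\rho/k.$$
The density $L$ of $\mathcal N(\nu,I+\Psi)$ relative to $\mathcal N(0,I)$ is given by
$$\log L=-\tfrac12\operatorname{tr}\log(I+\Psi)+\tfrac12\xi^\top\xi-\tfrac12(\xi-\nu)^\top(I+\Psi)^{-1}(\xi-\nu).$$
This expression is holomorphic on (3), and $|\log L|\lesssim(\rho/k)(1+|\xi|^2)$.

**The elementary weights.** The numbers $p_k=\log(1+1/k)/\log(n+1)$ form a probability distribution on $\{1,\dots,n\}$. Since $\log n\lesssim1$, we have $1/k\lesssim p_k$. For $\zeta$ on the circle $|\zeta|=n/\rho$, define
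$$\omega_{j,k}(x,y,\xi,\zeta)=\frac1{p_k}\Big(L\,\frac\zeta{\zeta-1}-1\Big).$$
Note that $|\log(\zeta/(\zeta-1))|\le2\rho/n\le2\rho/k$.

We will propose reports $\bar V_l=(1-\beta^n)\bar S+\rho^7\chi_l$. By (2), the reports of the chain have an extra mean $\beta^ny_n$. With $\bar\chi=D^{-1/2}\sum_l\chi_l$, their density relative to the proposal is $\Phi(y_n)$, where
$$\Phi(y)=\exp\Big(\rho^{-7}\sqrt D\,\beta^n\,y^\top\bar\chi-\tfrac12\rho^{-14}D\beta^{2n}\,y^\top y\Big).$$
On (3) we have $\rho^{-7}\sqrt D\,|y|\lesssim\rho^{-7-5+13}=\rho$.

Using $|e^z-1|\le|z|e^{|z|}$, we obtain, for some $\kappa\lesssim\rho$,
$$|\omega_{j,k}|\le\bar\omega(\xi),\qquad|\Phi-1|\le\bar\omega(\bar\chi),\qquad\bar\omega(\xi):=\kappa(1+|\xi|^2)e^{\kappa(1+|\xi|^2)}.\tag{4}$$
Here $\kappa\le\Lambda^{-10}$, and the standard Gaussian vectors $\xi,\bar\chi$ have dimension at most $2\Lambda$. Hence $\mathbb E\bar\omega^2\le1/100$, and $\bar\omega(\xi)\le1/10$ for $|\xi|\le\Lambda$.

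**The proposal.** Draw $k_1,\dots,k_R$ independently from $(p_k)$. Set $j_0=n$ and $j_i=j_{i-1}-k_i$, and let $r_0$ be the largest $r\le R$ with $j_r\ge0$.

Sample the reference chain $(\bar x_j)$, started at $x$, only at the indices $j_{r_0}<\dots<j_0$. Write its increments as $\bar x_{j_{i-1}}=\mathcal R_{k_i}(\bar x_{j_i},\xi_i)$. Draw the reports $\bar V$, and draw independent uniform points $\zeta_i$ on the circle. The proposed output is $(\bar x_n,\bar V)$.

Let $a_i$ be the value of $a^\circ$ at the parameter part of $\bar x_{j_i}$. Define
$$y_{r,i}=\sum_{i<i'\le r}\zeta_{i'}\Delta_{j_{i'}}(a_{i'}),\qquad
\Omega=\sum_{r=0}^{r_0}\Phi(y_{r,0})\prod_{i=1}^r\omega_{j_i,k_i}(\bar x_{j_i},y_{r,i},\xi_i,\zeta_i).$$
Let $\mathcal G$ be the event that $|\bar\chi|\le\Lambda$ and all $|\xi_i|\le\Lambda$.

**Lemma A.4.**

1. Given the draws, $\Omega$ is a known holomorphic function of $(u,a_1,\dots,a_{r_0})\in\mathbb D_u\times\mathbb D_a^{r_0}$. On $\mathcal G$, it satisfies $|\Omega-1|\le1/4$ throughout this domain.
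2. At the true arguments, $\big|\mathbb E[\Omega\,1_{\mathcal G}\,1_E(\bar x_n,\bar V)]-\mu^n(E)\big|$ is negligible, uniformly over Borel sets $E$.

*Proof.* (1) Every $y_{r,i}$ has $|y_{r,i}|_\infty\le Ry_*$, so all arguments lie in (3). On $\mathcal G$, the bounds (4) give $|\Omega-1|\le0.1+1.1\sum_{r\ge1}10^{-r}<1/4$.

(2) Put $F(x,y)=\mathbb E_\chi[1_E(x,\bar V)\Phi(y)]$, so that $\mu^n(E)=\mathbb EF(x_n,y_n)$. For $|y|_\infty<(R+2)y_*$, the function $F$ is holomorphic in $y$ and bounded by $1.1$.

Let $\mathcal T_{j,j+k}=(P_j-\bar P)\bar P^{k-1}$. For any bounded $G$ and any $j'\le n$, telescoping gives
$$\mathbb EG(x_{j'},y_{j'})=(\bar P^{j'}G)(x,0)+\sum_{j<j'}\mathbb E(\mathcal T_{j,j'}G)(x_j,y_j).\tag{5}$$
By the definition of $L$, at any state $(x',y)$,
$$\mathcal T_{j,j+k}G(x',y)=\mathbb E_\xi\big[L\,G(\mathcal R_k(x',\xi),y+\Delta_j)-G(\mathcal R_k(x',\xi),y)\big].$$
For $\phi$ holomorphic near the disc $|\zeta|\le n/\rho$, Cauchy's formula gives $\phi(0)=\mathbb E_\zeta\phi(\zeta)$ and $\phi(1)=\mathbb E_\zeta[\phi(\zeta)\zeta/(\zeta-1)]$. If $G$ is holomorphic in $y$, this yields
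$$\mathcal T_{j,j+k}G(x',y)=p_k\,\mathbb E_{\xi,\zeta}\big[\omega_{j,k}\,G(\mathcal R_k(x',\xi),y+\zeta\Delta_j)\big].\tag{6}$$

Suppose that $G$ is holomorphic and bounded by $G_0$ on $|y|_\infty<(i+1)y_*$, where $1\le i\le R+1$. By (4), formula (6) extends $\mathcal T_{j,j+k}G$ holomorphically to $|y|_\infty<iy_*$, with bound $p_kG_0/10$.

We may therefore apply (5) to $F$ and then to each new summand, for $R+1$ rounds in total. The last domain, $|y|_\infty<y_*$, still contains all values of the chain. The result is
$$\mu^n(E)=\sum_{r=0}^R\ \sum_{n=j_0>j_1>\dots>j_r\ge0}\big(\bar P^{j_r}\mathcal T_{j_r,j_{r-1}}\cdots\mathcal T_{j_1,j_0}F\big)(x,0)+\mathrm{Rem}.$$
Since $\sum_kp_k=1$, we have $|\mathrm{Rem}|\le1.1\cdot10^{-R-1}$.

Now substitute (6) for each $\mathcal T$. The factors $p_k$ are exactly the probabilities of the gaps in the proposal, so the double sum equals $\mathbb E[\Omega\,1_E(\bar x_n,\bar V)]$.

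Finally, given the gaps, $\bar\chi$ and the $\xi_i$ are independent. So (4) gives $\|\Omega\|_{L^2}\le1.1\sum_{r\ge0}10^{-r}\le2$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le(R+1)e^{-2\Lambda}$. By Cauchy–Schwarz, $\mathbb E[|\Omega|;\mathcal G^c]$ is negligible. ∎

### A.4 Proof for Lemma A.2

The weight $\Omega$ depends on unknown numbers. The next lemma replaces them by samples.

**Lemma A.5 (Debiasing).** Let $G$ be holomorphic on the unit polydisc, with $|G|\le1/4$. Let $v_1,\dots,v_R$ be i.i.d. with mean $v$, where $|v|_\infty\le1/16$. From these samples and $R+1$ evaluations of $G$, one can compute $\hat G$ with $|\hat G|\le1/2$ and
$$|\mathbb E\hat G-G(v)|\le8^{-R}+2\,\mathbb E\big[|v_1-v|_\infty;\ |v_1-v|_\infty>1/16\big].$$

*Proof.* Put $\hat v_i=v_i1\{|v_i|_\infty\le1/8\}$ and $v'=\mathbb E\hat v_1$. Draw $o_1,\dots,o_R$ independently and uniformly from the unit circle, and set
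$$\hat G=G(0)+\sum_{l=1}^R\frac{(l/6)^l}{l!}\;\overline{o_1\cdots o_l}\;G\Big(\frac6l\sum_{i\le l}o_i\hat v_i\Big).$$
All arguments have sup norm at most $3/4$, and $|\hat G|\le\frac14\sum_{l\ge0}(e/6)^l<\frac12$.

Averaging over the $o_i$ extracts the coefficient of $o_1\cdots o_l$. This turns the $l$-th summand into $\nabla^lG(0)[\hat v_1,\dots,\hat v_l]/l!$. By independence, $\mathbb E\hat G$ is the degree-$R$ Taylor polynomial of $G$ evaluated at $v'$.

By Cauchy's estimates, this polynomial is within $8^{-R}$ of $G(v')$, and $|G(v')-G(v)|\le|v'-v|_\infty$. Finally, $|v_1|_\infty>1/8$ implies both $|v_1-v|_\infty>1/16$ and $|v_1|_\infty\le2|v_1-v|_\infty$. This bounds $|v'-v|_\infty$ as claimed. ∎

*Proof for Lemma A.2.* After the pilot, run at most $R$ independent trials of the following form.

1. Draw a proposal, and reject it if $\mathcal G$ fails.
2. Apply Lemma A.5 to $G=\Omega-1$, rescaled to the unit polydisc. Each sample $v_i$ consists of one fresh copy of $u$ and fresh batch estimates of $a_1,\dots,a_{r_0}$.
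3. Accept with probability $(1+\operatorname{Re}\hat G)/2$.

Return the first accepted proposal plus independent noise from $\varphi_{s_*}$. If none is accepted, return zero. The procedure uses at most $R^2+1$ copies and $R^3+1$ batch estimates.

The bias in step 2 is negligible. To see this, bound the last expectation in Lemma A.5 by the sum of its coordinatewise analogues. A rescaled coordinate of a copy has a Gaussian error of variance at most $\rho^2$ and contributes at most $e^{-\Lambda}$. A rescaled coordinate of a batch estimate contributes at most $\rho^{-4}\eta_*$.

By Lemma A.4, there is therefore a negligible $\eta'$ such that each trial satisfies
$$\big|\mathbb P\big(\text{accept},\ (\bar x_n,\bar V)\in E\big)-\tfrac12\mu^n(E)\big|\le\eta'\qquad\text{for all }E.$$
We may assume $\eta'\le1/6$, since otherwise the claim is trivial. Each trial then accepts with probability at least $1/3$, and all trials fail with probability at most $(2/3)^R\le e^{-\Lambda}$.

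Given the pilot, the trials are i.i.d. The first accepted proposal therefore has a law within $6\eta'$ of $\mu^n$. Lemma A.3 completes the proof. ∎

## B Proof for Theorem 5.1

Take $\Lambda=\lceil(K\log(e/\delta))^{C_0}\rceil$ for a large absolute constant $C_0$. Choose $1/\rho$ to be a multiple of $K$, so that every checkpoint is the end of a block.

### B.1 Verifying Conditions (1)–(3)

Let $\mathcal U=[1/K,K]^d$ and $\mathcal A=\{(g,\Sigma):|g|\le K,\ K^{-1}I\preceq\Sigma\preceq KI\}$. For complex $u$ within $1/(2K)$ of $[1/K,K]$, we have $\operatorname{Re}\sqrt u\ge(2K)^{-1/2}$. Also $\gamma_i(t)\ge1/(2K^2)$. On this region, $q$ and $1/q$ are thus holomorphic in $u$. They and their derivatives in $(t,u)$ up to order two are bounded by $K^{O(1)}$.

In both cases below, replacing the noise coefficient by $A^{1/2}$ only rotates the Brownian motion.

**RMSprop.** This is the first-order case of (1), with $c=c_2$ and
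$$b=-Q\nabla f,\qquad A=\sigma_0^2Q\Sigma Q.$$
Conditions (1)–(3) follow from Definition 2.3 and the bounds on $q$.

**Adam.** We use the velocity $w=-Qm$ in place of the momentum, so that $d\theta=w\,dt$ involves nothing unknown. Since $Q_t$ has finite variation, the product rule gives the second-order case of (1), with $c=c_2$ and
$$b_i=\Big(\frac{\partial_tq+c_2(\Sigma_{ii}-u_i)\,\partial_uq}{q}-c_1\Big)w_i-c_1q\,\partial_if,\qquad A=\sigma_0^2c_1^2Q\Sigma Q.$$
Here $q$ and its derivatives are evaluated at $(t,u_i)$.

This drift is unbounded in $w$, so we truncate it. Let $\mathcal M_t=\sigma_0c_1\int_0^t\Sigma^{1/2}\,dW$. Solving the linear equation for $m$ and integrating by parts gives $|m_t|\le K+2\sup_{r\le T}|\mathcal M_r|$. By the exponential martingale inequality,
$$\sup_{t\le T}|w_t|\le K^{O(1)}\sqrt{\log(e/\delta)}$$
with probability at least $1-\delta/2$.

Inside $b$, replace $w$ by its projection onto the ball of this radius. The law of the path changes by at most $\delta/2$ in total variation, and Conditions (1)–(3) now hold.

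### B.2 Choosing the Batch Size

For large $C_0$, we have $\Lambda^Ce^{-\Lambda}\le\delta/4$, with $C$ as in Theorem A.1. It remains to choose $N_0$ so that $\Lambda^C\eta_*\le\delta/4$. The total number of queries is then at most $2N_0\Lambda^C$.

Let $Z$ be a centered coordinate of the estimate from one pair of queries, and let $\bar Z$ be the average of $N_0$ independent copies. Then $\|Z\|_{L^p}\le4\max(1,\|z\|_{L^{2p}})^2$.

**Light tails.** For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\bar Z\|_{L^p}\le C'\sqrt{p/N_0}\,\|Z\|_{L^p}$, with $C'$ absolute. Take $p=\Lambda$, so that $\|Z\|_{L^p}\le16K^2\Lambda^2$. Some $N_0=\Lambda^{O(1)}$ then makes $\|\bar Z\|_{L^p}\le\rho^4/e$, and
$$\mathbb E\big[|\bar Z|;\ |\bar Z|>\rho^4\big]\le\rho^4\big(\|\bar Z\|_{L^p}/\rho^4\big)^p\le e^{-\Lambda}.$$
This proves part 1.

**$\alpha$ moments.** Let $p=\alpha/2>1$, so that $\|Z\|_{L^p}\le K':=4K^2$. For $p\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\bar Z|^p\le2N_0^{1-p}\,\mathbb E|Z|^p$. For $p>2$, the Fuk–Nagaev inequality (Nagaev, 1979) gives
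$$\mathbb P(|\bar Z|>x)\le C_pN_0^{1-p}(K'/x)^p+2\exp\big(-c_pN_0x^2/K'^2\big).$$
Using $e^{-y}\le C_py^{1-p}$, we obtain in both cases
$$\mathbb P(|\bar Z|>x)\le C_p'N_0^{1-p}\big((K'/x)^p+(K'/x)^{\max(p,\,2p-2)}\big).$$
Both exponents exceed one. Integrating the tail from $\rho^4$ shows that we may take $\eta_*=\Lambda^{O_\alpha(1)}N_0^{1-p}$. Hence
$$N_0=\Lambda^{O_\alpha(1)}\,\delta^{-1/(p-1)}=\Lambda^{O_\alpha(1)}\,\delta^{-2/(\alpha-2)}$$
suffices. This proves part 2. ∎
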